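# Nonparametric Portfolio Selection in Null Recurrent Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential investment when the returns are a concatenation of hidden cycles which form a stationary and ergodic sequence. The cycle length $L$ may have infinite mean, so the market need not have a stationary version. We construct a combination of experts whose log-wealth falls short of the log-optimal one by $o(N_t)$, where $N_t$ is the number of cycles up to day $t$. It suffices that $\mathbf E\log L<\infty$ and that Cover's portfolio loses a finite expected amount in one cycle. The case $L=1$ gives universality for all stationary and ergodic markets. For a given distribution of $L$, the optimal growth rate per cycle can be attained universally if and only if this distribution has finite entropy.

## 1 Introduction

A portfolio strategy is **universal** if it attains the growth rate of the log-optimal strategy without knowing the law of the market. For stationary and ergodic markets such strategies go back to Algoet [2]. Györfi and Schäfer [9, Theorem 2] proved that a mixture of partitioning experts is universal when the log-returns are integrable. Later work treats kernel and nearest neighbor experts (Györfi, Lugosi, Udina [8], Györfi, Udina, Walk [10]), side information (Bhatt, Ryu, Kim [4], Lam [14]) and ergodic Markov diffusions (Cuchiero, Schachermayer, Wong [7]).

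The universality theorem of [9] assumes an invariant probability measure and allows an error $o(t)$ in the log-wealth after $t$ days. Neither feature suits **null recurrent** markets, where situations recur but the waiting times have infinite mean. There the whole optimal log-wealth may be of order $\sqrt t$, and then even holding cash has error $o(t)$.

We enlarge the class of markets and sharpen the error. Theorem 1 gives an error $o(N_t)$, where $N_t\le t$ counts recurrences which the investor does not observe. It contains the universality statement of [9], for a new strategy. Theorem 2 shows that finite entropy of the recurrence time is the exact condition for learning the optimal growth per cycle. Section 5 shows that the other hypothesis of Theorem 1 cannot be dropped, and that the strategy of [9] does not have the stronger property.

Several ingredients are borrowed. Quantized contexts and wealth-weighted mixing come from [2, 9]. Mixing over segmentations is due to Willems [17] in coding and to Singer [16] in portfolio selection. It competes with the best segmentation in hindsight, and pays for every switch. We compete with the log-optimal strategy, and show that it is enough to pay for a small fraction of the boundaries.

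Our two conditions on recurrence times are known in infinite ergodic theory (Krengel [13], Aaronson, Park [1]). Normalization by the number of returns is also used for orbit complexity (Zweimüller [18]) and kernel estimation (Karlsen, Tjøstheim [12]). The lower bound adapts the second moment method of Harris and Keane [11]. We know of no earlier universal portfolio theorem on this time scale.

## 2 Prediction for Log Utility: Recurrent Markets

There are $d\ge2$ assets, with return vectors $x_t\in(0,\infty)^d$. A portfolio is a probability vector. A strategy $B$ chooses portfolios $b_t(x_1^{t-1})$ by Borel functions, and has wealth
$$S_t(B)=\prod_{s=1}^t\big(b_s(x_1^{s-1}),x_s\big),\qquad S_0(B)=1.$$
Any average of wealth processes is again the wealth process of a strategy, obtained by averaging the portfolios with weights proportional to current capital.

**Lemma 1** (Algoet, Cover [3]). *For a random return vector $X$ and a $\sigma$-field $\mathcal G$ there is a $\mathcal G$-measurable portfolio $b^*$, called log-optimal, such that*
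$$\mathbf E\{(b,X)/(b^*,X)\mid\mathcal G\}\le1$$
*for every $\mathcal G$-measurable portfolio $b$. Hence, in any filtration to which the returns are adapted, the wealth of a predictable strategy divided by that of the log-optimal one is a positive supermartingale. It is bounded a.s., and its mean at a finite stopping time is at most one.*

No moment condition is needed here, since $X$ may be divided by its largest coordinate. We write $B^*$ for the log-optimal strategy given $X_1^{t-1}$, and $S_t^*$ for its wealth.

**Definition 1.** *Let $\{C_i\}_{-\infty}^{\infty}$ be a stationary and ergodic sequence of nonempty finite strings of return vectors, called **cycles**. Their concatenation is a **recurrent market**. We write*
$$C_i=X_{\tau_{i-1}+1}^{\tau_i},\qquad \tau_0=0,\qquad L_i=\tau_i-\tau_{i-1},\qquad N_t=\min\{i:\tau_i\ge t\},$$
*and $L=L_1$.*

Strategies, including $B^*$, observe only $X_1,X_2,\dots$. The $\tau_i$ need not be stopping times for these observations.

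Stationary and ergodic markets have $L=1$. Returns driven by a hidden recurrent Markov chain on a countable set, with a fixed initial state, are another example. So is any process generated by a conservative ergodic measure preserving transformation, started from the normalized measure on a set of finite positive measure.

**Definition 2.** *A strategy $B$ is **cycle-universal** for a class of recurrent markets if, in each of them,*
$$\lim_{t\to\infty}\frac1{N_t}\log\frac{S_t^*}{S_t(B)}=0\quad\text{a.s.}$$

As an illustration, let $X_t=(1,1+\varepsilon_t/2)$. The signs $\varepsilon_t=\pm1$ are fair, except that $\varepsilon_t=1$ whenever $\varepsilon_1+\dots+\varepsilon_{t-1}=0$. The cycles are the excursions of this reflected random walk, so $\mathbf EL=\infty$ and $\mathbf E\log L<\infty$. Here $S_t^*=(3/2)^{N_t}$, and $N_t$ is of order $\sqrt t$ in distribution. Cash attains the optimal daily growth rate, which is zero. A cycle-universal strategy must achieve $\log S_t(B)/\log S_t^*\to1$.

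We also need a better informed investor. Let $Y_t=1$ if $t$ is one of the $\tau_i$, and $Y_t=0$ otherwise, and put
$$\mathcal G_t=\sigma\big((X_s,Y_s):-\infty<s\le t\big).$$
The **insider** is log-optimal for this filtration from day 1 on. His portfolios are $b_t^C$ and his wealth is $S_t^C$.

The insider may use the same rule in every cycle. Indeed, on $\{L\ge j\}$ we have $b_j^C=\beta_j(C_{-\infty}^0,X_1^{j-1})$ for a Borel function $\beta_j$. Consider the event $\{\tau_i=t-j,\ L_{i+1}\ge j\}\in\mathcal G_{t-1}$. On this event $\mathcal G_{t-1}$ is generated by $C_{-\infty}^i$ and the first $j-1$ vectors of $C_{i+1}$. Since $\tau_i$ is determined by $C_{-\infty}^i$, stationarity shows that $\beta_j$ applied to these data is log-optimal on day $t$. We fix this version.

The **deficit** of a strategy $R$ is its expected loss in one cycle:
$$\Delta(R)=\mathbf E\log\frac{S_L^C}{S_L(R)}.$$
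By Lemma 1, $\mathbf E\{S_L(R)/S_L^C\}\le1$. Thus the negative part of the logarithm is integrable, and $\Delta(R)\in[0,\infty]$.

## 3 Prediction for Hidden Cycles: A Universal Portfolio

Our strategy is built from a base strategy $R$ and a distribution $w$ on the positive integers.

A segmentation is an integer sequence $\mathbf s=(0=s_0<s_1<\cdots)$. Let $\Pi_p$ be the law of a segmentation with independent increments of distribution $p$. Suppose $Q^{\mathbf s}$ is a family of strategies whose portfolios on day $t$ depend on $\mathbf s$ only through its points before $t$. Then
$$\int S_t(Q^{\mathbf s'})\,\Pi_p(d\mathbf s')\ \ge\ S_t(Q^{\mathbf s})\prod_{j=1}^i p(s_j-s_{j-1})\qquad(t\le s_i),\tag{1}$$
as we see by keeping only those $\mathbf s'$ which begin with $s_1,\dots,s_i$.

Write $R^{\mathbf s}$ for $R$ restarted, with empty history, after each $s_i$. Define $\bar R$ by
$$S_t(\bar R)=\int S_t(R^{\mathbf s})\,\Pi_w(d\mathbf s),$$
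and let $\bar R^{\mathbf s}$ be its restarted version.

Let $G_1,G_2,\dots$ be the quantizers of nested finite partitions which generate the Borel sets, for example those of [9]. Given $\mathbf s$, let $y_u$ indicate whether $u$ is one of its points, and define the context
$$K_t^\ell=\big((G_\ell(x_u),y_u):t-\ell\le u<t\big).$$
A **table** $h$ consists of positive integers $k,\ell$ and maps $h_1,\dots,h_k$ from such contexts to portfolios with rational coordinates. There are countably many tables. Give them weights $q_h>0$ with sum one.

The expert $H^{h,\mathbf s}$ splits its capital into two equal accounts at the start of every segment. The first account follows $\bar R^{\mathbf s}$. If day $t>\ell$ is the $j$-th day of its segment and $j\le k$, the second account uses $h_j(K_t^\ell)$. On all other days it uses the same portfolio as the first.

Finally, take independent random variables $A,J,A_1,A_2,\dots$ with
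$$\mathbf P\{A=a\}=\frac1{(a+1)(a+2)},\qquad \mathbf P\{J=j\}=2^{-j-1}\quad(a,j\ge0),\qquad A_i\sim w.$$
Let $v$ be the law of $A+A_1+\dots+A_J$, conditioned to be positive. Whenever its argument is positive,
$$v(a+n_1+\dots+n_j)\ge\frac1{2(a+2)^2}\prod_{i=1}^j\frac{w(n_i)}2.\tag{2}$$
The strategy $B=B(R,w)$ is defined by
$$S_t(B)=\sum_hq_h\int S_t(H^{h,\mathbf s})\,\Pi_v(d\mathbf s).$$

**Theorem 1.** *The strategy $B(R,w)$ is cycle-universal for the class of all recurrent markets such that*
$$\mathbf E\{-\log w(L)\}<\infty\qquad\text{and}\qquad\Delta(R)<\infty.$$

Thus a finite loss per cycle, with known boundaries, is turned into a vanishing loss per cycle, with unknown boundaries.

A natural base strategy is Cover's portfolio [5], the uniform mixture of all constant portfolios. By Cover and Ordentlich [6], it satisfies
$$S_t(R)\ge(t+1)^{-(d-1)}\max_bS_t(b)\tag{3}$$
for every return sequence.

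**Corollary 1.** *Let $R$ be Cover's portfolio and $w(n)=1/(n(n+1))$. Then $B(R,w)$ is cycle-universal for the recurrent markets which satisfy $\mathbf E\log L<\infty$ and at least one of the following conditions:*

*(a) $\mathbf EL<\infty$;*

*(b) $\Delta(b)<\infty$ for some constant portfolio $b$;*

*(c) there are random distributions $\mu_i$ such that $\{(L_i,\mu_i)\}$ is stationary and ergodic and, given this sequence, all returns are independent, with law $\mu_i$ in cycle $i$.*

**Proof.** We check that $\Delta(R)<\infty$. Under (b), inequality (3) gives
$$\Delta(R)\le\Delta(b)+(d-1)\mathbf E\log(L+1).$$
Under (a), the uniform portfolio has deficit at most $(\log d)\,\mathbf EL$, so (b) holds.

Under (c), let $b$ be log-optimal for $\mu_1$. It is log-optimal throughout the first cycle for an investor who knows the past and all the $(L_i,\mu_i)$. Hence $\mathbf E\{S_L^C/S_L(b)\}\le1$. Jensen's inequality and (3) give $\Delta(R)\le(d-1)\mathbf E\log(L+1)$. □

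For $L=1$ and integrable log-returns, $t^{-1}\log S_t^*$ tends to the maximal growth rate [3], so (a) gives the conclusion of [9, Theorem 2]. Case (b) covers the random walk example. Case (c) covers unobserved regime changes, with arbitrary return distributions and with durations whose mean may be infinite. There $B$ loses asymptotically nothing per change against the optimal investor who knows the whole model.

The proof of Theorem 1 rests on two lemmas. The first treats experts who are given the true segmentation $\tau$.

**Lemma 2.** *In any recurrent market put $\Gamma=\Delta(\bar R)\in[0,\infty]$. Then, almost surely,*
$$\limsup_{t\to\infty}\frac1{N_t}\log\frac{S_t^*}{S_t(\bar R^\tau)}\le\Gamma,\tag{4}$$
$$\sup_h\liminf_{t\to\infty}\frac1{N_t}\log\frac{S_t(H^{h,\tau})}{S_t(\bar R^\tau)}\ge\Gamma-\log2.\tag{5}$$

**Proof.** Put $V_t=S_t^C/S_t(\bar R)$ and $\widehat V=\max_{0\le t\le L}V_t\ge1$.

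For (4) we may assume $\Gamma<\infty$. Let $\rho$ be the first time at which $V_t\ge x$. Since $1/V_t$ is a supermartingale, on $\{\rho\le L\}$ we have
$$\mathbf P\{V_L<x/2\mid\mathcal G_\rho\}\le\frac x2\,\mathbf E\{1/V_L\mid\mathcal G_\rho\}\le\frac12.$$
Therefore $\mathbf P\{\widehat V\ge x\}\le2\mathbf P\{V_L\ge x/2\}$, and $\log\widehat V$ is integrable.

Let $\zeta_i$ and $\widehat\zeta_i$ be $\log V_L$ and $\log\widehat V$, evaluated on the cycle sequence shifted $i-1$ times. The insider uses the same rule in every cycle, so
$$\log\frac{S_t^C}{S_t(\bar R^\tau)}\le\sum_{i=1}^{N_t-1}\zeta_i+\widehat\zeta_{N_t}.$$
By the ergodic theorem, the averages of the $\zeta_i$ tend to $\Gamma$, and $\widehat\zeta_n/n\to0$. As $S_t^*/S_t^C$ is bounded a.s., (4) follows.

For (5), let $\bar r_j$ be the portfolio of $\bar R$ on day $j$. Form the contexts from the two-sided sequence $(X_t,Y_t)$, and set
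$$Z_h=\frac12+\frac12\prod_{j=1}^{k\wedge L}\frac{(h_j(K_j^\ell),X_j)}{(\bar r_j,X_j)}.$$
Over each cycle which starts after day $\ell$, the ratio $S_t(H^{h,\tau})/S_t(\bar R^\tau)$ is multiplied by the corresponding shift of $Z_h$. The earlier cycles contribute a finite positive factor. Within a cycle the ratio never falls below half of its starting value. Since $\log Z_h\ge-\log2$, the ergodic theorem applies even if the mean is infinite. It shows that the lower limit in (5) is at least $\mathbf E\log Z_h$.

For fixed $j$, the $\sigma$-fields $\sigma(K_j^\ell)$ increase to $\mathcal G_{j-1}$. Hence $\mathbf E\{b_j^C\mid K_j^\ell\}\to b_j^C$ a.s. Fix $k$, and for $j\le k$ approximate these conditional expectations within $1/\ell$ by rational portfolios. Along the resulting tables,
$$Z_h\to\tfrac12+\tfrac12V_{k\wedge L}\quad\text{a.s. as }\ell\to\infty.$$
Fatou's lemma, used first for $\ell\to\infty$ and then for $k\to\infty$, yields
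$$\sup_h\mathbf E\log Z_h\ge\mathbf E\log\big(\tfrac12+\tfrac12V_L\big)\ge\Gamma-\log2.\qquad\square$$

Guessing every boundary would cost a positive amount per cycle. We therefore merge the cycles into long blocks.

Fix $m\ge2$. Let $\eta_i$ be independent Bernoulli variables with mean $1/m$, independent of the cycles, and condition on $\eta_0=1$. Keep the boundary $\tau_i$ exactly when $\eta_i=1$. The retained boundaries $\sigma_j$, with $\sigma_0=0$, cut the same return sequence into blocks $D_j$. Let $I_t$ be the index of the block containing day $t$. The first block consists of $M$ cycles, where $M$ is geometric with mean $m$ and independent of the cycles.

**Lemma 3.** *The sequence $\{D_j\}$ is stationary and ergodic, and $I_t/N_t\to1/m$ a.s. If $\mathbf E\{-\log w(L)\}<\infty$, then $c_m=\mathbf E\{-\log v(\sigma_1)\}$ is finite and $c_m/m\to0$.*

**Proof.** The product of an ergodic shift and a Bernoulli shift is ergodic. The transformation it induces on $\{\eta_0=1\}$ preserves the conditional measure and is ergodic (see, e.g., Petersen [15]). This transformation shifts the blocks, which proves the first assertion. The second follows from $I_t=1+\sum_{1\le i<N_t}\eta_i$.

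Fix $K$. In $\sigma_1=L_1+\dots+L_M$, the terms not exceeding $K$ have a sum $a\le KM$. Apply (2) to $a$ and the remaining terms. Jensen's inequality and the independence of $M$ give
$$c_m\le\log2+2\log(Km+2)+m\,\mathbf E\Big\{I_{\{L>K\}}\log\frac2{w(L)}\Big\}.$$
Divide by $m$, let $m\to\infty$, and then let $K\to\infty$. □

**Proof of Theorem 1.** By (1), for every table $h$,
$$\log S_t(B)\ge\log q_h+\log S_t(H^{h,\sigma})+\sum_{j=1}^{I_t}\log v(\sigma_j-\sigma_{j-1}).$$
The last sum, divided by $I_t$, tends to $-c_m$ a.s.

The blocks form a recurrent market with the same returns, hence with the same $S_t^*$. Let $S_t^D$ be the wealth of its insider, and put
$$\Gamma_m=\mathbf E\log\big(S^D_{\sigma_1}/S_{\sigma_1}(\bar R)\big).$$
Lemma 2, applied to the blocks, and Lemma 3 give, almost surely,
$$\begin{aligned}
\liminf_{t\to\infty}\frac1{N_t}\log\frac{S_t(B)}{S_t(\bar R^\sigma)}&\ge\frac{\Gamma_m-\log2-c_m}{m},\\
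\limsup_{t\to\infty}\frac1{N_t}\log\frac{S_t^*}{S_t(\bar R^\sigma)}&\le\frac{\Gamma_m}{m}.
\end{aligned}\tag{6}$$
So far we have not used $\Delta(R)<\infty$. We use it now to show that $\Gamma_m<\infty$.

Since $\eta=\{\eta_i\}$ is independent of the cycles, $S_t^C$ remains log-optimal when all of $\eta$ is added to $\mathcal G_t$. In this larger filtration the block insider is predictable and $\sigma_1$ is a stopping time. Thus
$$\mathbf E\log(S^D_{\sigma_1}/S^C_{\sigma_1})\le0.$$
Let $\xi_i$ be the shifts of $\log(S_L^C/S_L(R))$. They are integrable, with mean $\Delta(R)$. Applying (1) to $\bar R$, we get
$$\log\frac{S^C_{\sigma_1}}{S_{\sigma_1}(\bar R)}\le\sum_{i=1}^M\big(\xi_i-\log w(L_i)\big).$$
Consequently $\Gamma_m\le m\big(\Delta(R)+\mathbf E\{-\log w(L)\}\big)<\infty$.

We may now subtract the two inequalities in (6):
$$\limsup_{t\to\infty}\frac1{N_t}\log\frac{S_t^*}{S_t(B)}\le\frac{\log2+c_m}{m}\quad\text{a.s.}$$
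The left side involves neither $\eta$ nor $m$, and the right side tends to zero by Lemma 3. The lower limit is nonnegative, because $S_t(B)/S_t^*$ is bounded a.s. □

## 4 Prediction for a Given Length Distribution: The Entropy Threshold

We now make no assumption on the deficit, and ask when the optimal growth rate per cycle can be learned. Let $B^{(1)}$ hold only the first asset, and measure wealth in units of that asset:
$$F_t(B)=S_t(B)/S_t(B^{(1)}).$$
For a distribution $\nu$ on the positive integers, put $H(\nu)=-\sum_n\nu(n)\log\nu(n)$.

**Theorem 2.**

*(a) Let $B=B(B^{(1)},w)$. For every recurrent market with $\mathbf E\{-\log w(L)\}<\infty$ there is a constant $W^*\in[0,\infty]$ such that*
$$\lim_{t\to\infty}\frac{\log F_t(B)}{N_t}=\lim_{t\to\infty}\frac{\log F_t(B^*)}{N_t}=W^*\quad\text{a.s.}$$
*In particular, if $H(\nu)<\infty$, the choice $w=\nu$ serves all recurrent markets with $L\sim\nu$.*

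*(b) Let $H(\nu)=\infty$. For every strategy $B$ there is a market with i.i.d. cycles, $L\sim\nu$, returns in $[1/2,3]^d$ and $\Delta(B^{(1)})=\log(3/2)$, such that*
$$F_t(B^*)=(3/2)^{N_t}\qquad\text{but}\qquad\liminf_{t\to\infty}\frac{\log F_t(B)}{N_t}\le0\quad\text{a.s.}$$

It follows that the logarithmic moment in Corollary 1 is optimal. Let $\phi\ge0$ be nondecreasing with $\liminf\phi(n)/\log n=0$. Choose $n_j$ with $\log n_j\ge2^j$ and $\phi(n_j)\le2^{-j}\log n_j$. Mix the uniform distributions on $\{1,\dots,n_j\}$ with weights proportional to $1/\log n_j$. The mixture has a finite $\phi$-moment and, by concavity, infinite entropy. So no strategy has the property of Corollary 1 when $\mathbf E\log L<\infty$ is replaced by $\mathbf E\phi(L)<\infty$.

**Proof of Theorem 2(a).** For $R=B^{(1)}$ we have $\bar R^\sigma=B^{(1)}$, so (6) is a statement about $F_t$. Recall that $F_t(B)/F_t(B^*)$ is bounded a.s.

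If some $\Gamma_m$ is infinite, both limits are infinite. Otherwise, for every $m$, the upper and lower limits of both sequences lie a.s. in the deterministic interval
$$\big[(\Gamma_m-\log2-c_m)/m,\ \Gamma_m/m\big].$$
The lengths of these intervals tend to zero, and their right endpoints are nonnegative. □

**Proof of Theorem 2(b).** Each cycle will announce its length in a code known to the log-optimal investor. Let
$$\Lambda_j=\{n:2^{-j-1}<\nu(n)\le2^{-j}\},\qquad p_j=\nu(\Lambda_j)\qquad(j\ge0).$$
Infinite entropy means $\sum_jjp_j=\infty$. Call $j$ *heavy* if $p_j\ge2^{-j/2}$. The sum over the heavy $j$ still diverges, and for these $j$ all atoms of $\nu_j=\nu(\cdot\mid\Lambda_j)$ are at most $2^{-j/2}$. For $p_j>0$, let $f_j:\mathbb R/\mathbb Z\to\Lambda_j$ carry the uniform distribution to $\nu_j$.

*The markets.* Take independent variables $J_t\sim\{p_j\}$, uniform $U_t\in\mathbb R/\mathbb Z$, and fair signs $\varepsilon_t$. Call $(J_t,U_t)$ the label of day $t$, and encode it by a Borel injection as a number $\lambda_t\in[1,2]$. For a key $\theta=(\theta_j)$ with $\theta_j\in\mathbb R/\mathbb Z$, define the starting days
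$$a_1=1,\qquad a_{i+1}=a_i+f_{J_{a_i}}\big(U_{a_i}+\theta_{J_{a_i}}\big).$$
Overwrite $\varepsilon_t$ by $+1$ on every starting day, and put
$$X_t=\lambda_t\,(1,\ 1+\varepsilon_t/2,\ \dots,\ 1+\varepsilon_t/2).$$

For each key the cycles are i.i.d., with length distribution $\nu$. An investor who knows the key recognizes the starting days in advance. It is log-optimal, also for the insider, to hold the second asset on these days and the first asset otherwise. Hence $F_t(B^*)=(3/2)^{N_t}$ and $\Delta(B^{(1)})=\log(3/2)$.

Now let the $\theta_j$ be independent and uniform, independent of the labels and signs. Fix an integer $k\ge2$. Let $\iota$ be the first $i$ for which $J_{a_i}$ is heavy and at least $10ki$. The $J_{a_i}$ are i.i.d. with law $\{p_j\}$, so $\iota<\infty$ a.s. by the second Borel–Cantelli lemma. We claim that
$$\mathbf P\big\{F_{\tau_{(k+1)\iota}}(B)\ge k(3/2)^\iota\big\}\le2/k.\tag{7}$$

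*A change of measure.* Fix an event $E=\{\iota=i,\ J_{a_i}=j\}$ of positive probability, and put
$$r=ki,\qquad A_0=\{a_1,\dots,a_i\},\qquad A_1=\{a_{i+1},\dots,a_{i+r}\}.$$
Let $\mathcal A$ be generated by all labels and all coordinates of the key except $\theta_j$. On $E$ no earlier starting day has $J=j$, by the minimality of $\iota$. So $E\in\mathcal A$, and $A_0$ is $\mathcal A$-measurable on $E$.

Until day $\tau_{i+r}$ the market agrees with the one in which only the signs on $A_0\cup A_1$ are overwritten. It therefore suffices to bound, in the latter market, the probability of
$$O=\{\sup_tF_t(B)\ge k(3/2)^i\}.$$

Condition on $\mathcal A$, and let $\mathbf Q$ be the law of the signs when only those on $A_0$ are overwritten. Under $\mathbf Q$, the process $F_t(B)(2/3)^{|A_0\cap[1,t]|}$ is a positive supermartingale. Hence $\mathbf Q(O)\le1/k$.

Overwriting also on $A_1=A_1(\theta_j)$ produces a law with $\mathbf Q$-density
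$$\Phi=\int\prod_{t\in A_1(\theta_j)}(1+\varepsilon_t)\,d\theta_j.$$
Let $A_1'=A_1(\theta_j')$, where $\theta_j'$ is an independent copy of $\theta_j$. Then
$$\mathbf E_{\mathbf Q}(\Phi-1)^2=\mathbf E\{2^{|A_1\cap A_1'|}\mid\mathcal A\}-1\le2^r\,\mathbf P\{A_1\cap A_1'\ne\emptyset\mid\mathcal A\}.\tag{8}$$

*The overlap.* To average (8) over $E$, condition instead on both keys and on the labels up to day $a_i$. Reveal the two sequences of later starting days by always advancing the one which is behind. Until they meet, every step reads a fresh label, and so has law $\nu$ whichever key is used. Up to their first meeting they are therefore independent random walks with step distribution $\nu$.

Their initial offsets from $a_i$ are $f_j(U_{a_i}+\theta_j)$ and $f_j(U_{a_i}+\theta_j')$. Given $E$, these are independent with law $\nu_j$. For two independent walks with such offsets, a specified point of one equals a specified point of the other with probability at most $2^{-j/2}$. If $A_1$ and $A_1'$ intersect, the first meeting is among the first $r$ points of both sequences. Thus
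$$\mathbf P\{A_1\cap A_1'\ne\emptyset\mid E\}\le r^22^{-j/2}.$$

Since $j\ge10r$, the mean of (8) given $E$ is at most $r^22^{-4r}\le r^{-2}\le k^{-2}$. By the Cauchy–Schwarz inequality, the mean of $\mathbf E_{\mathbf Q}|\Phi-1|$ given $E$ is at most $1/k$. So $O$ has conditional probability at most $2/k$. Summing over the events $E$ proves (7).

*Conclusion.* By (7), with probability at least $1-2/k$ there is an $n>k$ such that
$$\frac1n\log F_{\tau_n}(B)\le\frac{\log(3k/2)}{k+1}.$$
Almost surely this happens for infinitely many $k$. Since $N_{\tau_n}=n$, the lower limit in (b) is a.s. nonpositive for the random key. By Fubini's theorem the same holds for some fixed key. □

## 5 Two Counterexamples

When $\mathbf EL<\infty$, Corollary 1 needs no assumption on the deficit. For every other length distribution some such assumption is necessary.

**Proposition 1.** *If $\nu$ has infinite mean, then for every strategy $B$ there is a market with i.i.d. cycles and $L\sim\nu$ such that*
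$$\limsup_{t\to\infty}\frac1{N_t}\log\frac{S_t^*}{S_t(B)}=\infty\quad\text{a.s.}$$

**Proof.** Fix signs $\theta_{n,u}$. Let a cycle of length $n$ begin with $(1+1/n)(1,\dots,1)$ and continue with the vectors $(1,1+\theta_{n,u}/2,\dots,1+\theta_{n,u}/2)$, $1\le u<n$. The log-optimal investor holds a best asset on every day, so $S_t(B)/S_t^*$ is nonincreasing.

Choose the signs independently and fairly, and condition on the lengths. On a day with a new sign, the ratio is multiplied by a factor with conditional mean at most $5/6$. The first cycle of length $n$ therefore contributes a factor with mean at most $(5/6)^{n-1}$. By Markov's inequality and the Borel–Cantelli lemma, this factor is a.s. at most $(9/10)^{n-1}$ for all large $n$ in the support of $\nu$.

As $\mathbf EL=\infty$, the sequence $L_i/i$ is a.s. unbounded. It remains so along the first occurrences of the lengths. This proves the assertion for random signs, and Fubini's theorem gives a fixed choice. □

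Finally, the strategy of [9] can miss all of the growth. That strategy is a mixture of experts indexed by $(k,\ell)$. Each expert uses the empirically log-optimal portfolio over the past days whose quantized $k$-day context matches the current one. If there is no such day, it uses the uniform portfolio.

**Proposition 2.** *There is a market covered by Corollary 1(b), with $S_t^*=(3/2)^{N_t}$, in which the wealth $S_t$ of the strategy of [9] satisfies $\limsup_tN_t^{-1}\log S_t\le0$ a.s., for any choice of partitions and weights.*

**Proof.** Let $X_t=(1,1+\varepsilon_t/2)$, with fair signs overwritten by $+1$ on the first day of each cycle. If the first negative sign of a cycle falls on its day $g+1$, the cycle has length $16^g$. The starting days are predictable, so $S_t^*=(3/2)^{N_t}$ and $\Delta(B^{(1)})=\log(3/2)$.

We have $\mathbf E\log L<\infty$. Hence $\log\tau_n\le\log n+\max_{i\le n}\log L_i=o(n)$, and so $\log t=o(N_t)$ a.s. Also $\mathbf P\{L>t\}\ge t^{-1/4}$, which gives $N_t\le t^{1/3}$ eventually, by the Borel–Cantelli lemma.

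Almost surely, uniformly over sign strings of length $n\le1+\frac12\log_2s$, each string occurs $(1+o(1))s2^{-n}$ times in the first $s$ days. For fair signs this follows from Chernoff's bound, applied to each residue class of positions modulo $n$. Overwriting changes each count by at most $nN_s=o(\sqrt s)$.

For each $k$ there are at most two distinct experts, according to whether the quantizer separates the two return vectors. Put $T=4^k$ if it does, and $T=2k+2$ if it does not. Let $\beta_s$ be the expert's weight on the second asset on day $s$. If a fraction $p$ of the matching days had positive sign, then $\beta_s$ is $4p-2$ clipped to $[0,1]$. Almost surely the following two facts hold, uniformly over the experts.

(i) There is a sequence $\delta_s\to0$ with $\beta_s\le\delta_s$ for $s>T$. This follows from the string counts in the separating case, and from the law of large numbers in the other.

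(ii) For all sufficiently large $u\le T$, the uniform portfolio is used on at least $\sqrt u/2$ of the first $u$ days. In the separating case, each string of length $\lfloor\frac12\log_2u\rfloor\le k$ immediately precedes some day up to $u$, and the first such day has no match. In the other case the first $k+1$ days have no match.

Let $Q_t$ count the days up to $t$, other than starting days, on which the expert uses the uniform portfolio. Define $c>0$ by $e^{-c}=(\sqrt{5/4}+\sqrt{3/4})/2$. For an expert $H$, the process
$$\sqrt{S_t(H)}\,\exp\Big(cQ_t-\frac14\sum_{\text{starting days }s\le t}\beta_s\Big)$$
is a positive supermartingale. By the maximal inequality and the Borel–Cantelli lemma, it is bounded by $\kappa k^2$ for all experts and all $t$, with one finite random $\kappa$.

At time $t$ we need only consider $k\le t$, because all experts with $k\ge t$ have used the uniform portfolio throughout. With $u=\min(t,T)$, fact (i) gives
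$$\frac12\log S_t(H)\le\log(\kappa t^2)+\Big(\frac14N_u-cQ_u\Big)+\frac14\sum_{\text{starting days }s\le t}\delta_s.$$
By (ii), $Q_u\ge\sqrt u/2-N_u$ for large $u$, so the middle term is bounded above. The other two terms are $o(N_t)$. These bounds are uniform over the experts, so they also hold for every mixture of them. □
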